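# On the Size of Cyclic Proofs for Intuitionistic Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenger recently gave analytic cyclic sequent calculi for intuitionistic common knowledge logic and showed that provability in them is decidable in exponential time. We study the size of the proofs, which are finite trees with back-edges. For the calculi over all frames, over reflexive frames and, with at least two agents, over S4 frames, we prove an unconditional trade-off between size and the use of arbitrary cuts. There are valid sequents of length $O(n)$ for which every proof has at least $2^{2^n/(17m^3)-m-5}$ nodes, where $m$ is the total complexity of the end sequent and the distinct cut formulae. Thus no stock of cut formulae of subexponential total complexity avoids doubly exponential proofs. Conversely, $k\le 2^n$ cut formulae of linear length suffice to prove these sequents with $2^{O(n2^n/k)}$ nodes. For S5 with at least two agents we obtain a doubly exponential lower bound for analytic proofs only. It holds for sequents that have proofs with $O(n)$ nodes when cut is unrestricted.

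## 1 Introduction

A fact is common knowledge in a group if it holds, all members know it, all members know that they all know it, and so forth. Jäger and Marti [10] introduced an intuitionistic logic $\mathsf{ICK}$ for this notion. Since common knowledge is a fixed point, a proof system for it needs some form of induction. An explicit induction rule asks the prover to invent an invariant. A cyclic proof instead lets a branch end when it returns, in a suitable way, to a sequent it has met before.

Building on [2, 14], Zenger [15] gave cyclic calculi $\mathrm{cICK}$, $\mathrm{cICKT}$, $\mathrm{cICKS4}$ and $\mathrm{cICKS5}$ for $\mathsf{ICK}$ over all, reflexive, S4 and S5 frames. He proved that every valid sequent has an analytic proof, and he reduced proof-search to a parity game that can be solved in exponential time. The game is defined relative to a finite closed set $\Sigma$ of formulae, and a winning strategy unfolds into a proof that uses only formulae of $\Sigma$. The unfolding, however, gives only a doubly exponential bound on the size of this proof. One may ask whether smaller proofs always exist. If they do not, one may hope to obtain them by admitting cut and choosing a somewhat larger $\Sigma$.

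Earlier work points to the cost of trees without settling these questions. The single-pass tableau procedure of Abate, Goré and Widmann [1] for classical common knowledge has doubly exponential worst-case behaviour. Brotherston's procedure [3] for turning proof graphs into trees with back-edges also causes a large blow-up (see [12]). Both facts concern particular procedures. Hrubeš [9] proved exponential lower bounds for modal and intuitionistic Hilbert systems. Closest in spirit to our main result is Razborov's theorem [13], strengthened in [4], that restricting the width of tree-like resolution can force doubly exponential size. We know of no earlier doubly exponential lower bound for cyclic proofs with non-analytic cuts.

We make three contributions. First, for $\mathrm{cICK}$, $\mathrm{cICKT}$ and, with at least two agents, $\mathrm{cICKS4}$, we construct valid sequents $\tau_n$ of length $O(n)$ such that every proof of $\tau_n$ with cuts has at least
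$$2^{\,2^n/(17m^3)-m-5}$$
nodes (Theorem 4.9). Here $m$ is the total complexity of the end sequent and the distinct cut formulae. The cut formulae are arbitrary, and each may be used any number of times. Hence no $\Sigma$ of subexponential total complexity avoids doubly exponential proofs. Second, we show that this is a real trade-off: with $k\le 2^n$ short cut formulae, $\tau_n$ has a proof with $2^{O(n2^n/k)}$ nodes (Proposition 4.3). Third, for $\mathrm{cICKS5}$ with at least two agents, we give sequents that have proofs with $O(n)$ nodes but no analytic proof with fewer than $2^{2^{n-1}}$ nodes (Theorem 5.4). In all these cases the exponential time bound of [15] for deciding provability cannot be extended to writing down a proof.

The main lower bound rests on an asymmetry of the modal rules. They pass arbitrarily many boxed assumptions to a successor world, but they select that world with a single formula. We build a frame in which a small stock of formulae cannot select the right successor without a case distinction, so that the proof must branch at every step of an exponentially long descent. The difficulty is that cuts on common knowledge formulae might skip the descent, and back-edges might merge the branches. We exclude both by giving the common knowledge formulae non-standard truth values, chosen after the proof is known.

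**Layout.** Section 2 recalls the calculi. Section 3 introduces the non-standard models used for both lower bounds. Section 4 proves the trade-off, Section 5 treats S5, and Section 6 lists open questions.

## 2 Cyclic Proof Systems

This section recalls what we need from [15] and fixes our measures on proofs.

### 2.1 Syntax and Semantics

Fix a finite non-empty set $\mathsf A$ of agents. Constants in asymptotic notation may depend on $|\mathsf A|$. Formulae are built from atoms and $\bot$ by $\wedge,\vee,\to$, the modalities $K_e$ for $e\in\mathsf A$, and $C$. The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations. The *complexity* $c(\varphi)$ counts the occurrences of $\wedge,\vee,\to,K_e$ and $C$ in $\varphi$, and $c(\Gamma)=\sum_{\varphi\in\Gamma}c(\varphi)$.

The *closure* $\mathsf{Cl}(\Gamma)$ consists of the subformulae of members of $\Gamma$, together with $K_eC\chi$ for each such subformula $C\chi$ and each agent $e$. The *negation closure* $\mathsf{Cl}^\neg(\Gamma)$ also contains $\neg K_e\psi$ and $\bot$ whenever $K_e\psi\in\mathsf{Cl}(\Gamma)$.

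A *frame* is a poset $(W,\le)$ with relations $R_e$ such that $w\le v\mathrel{R_e}u$ implies $w\mathrel{R_e}u$. Valuations are monotone, and the propositional connectives are evaluated intuitionistically. The modality $K_e$ is the box of $R_e$, and $C$ is the box of the reflexive transitive closure of $R=\bigcup_eR_e$. Truth persists along $\le$. A frame is *reflexive*, *S4* or *S5* if every $R_e$ is reflexive, a preorder or an equivalence relation, respectively.

### 2.2 Cyclic Proofs

A *sequent* $\Gamma\Rightarrow\Delta$ is a pair of finite sets of annotated formulae, read as $\bigwedge\Gamma\to\bigvee\Delta$. At most one formula is *in focus*, which is marked by a superscript $\mathsf f$. It must lie in $\Delta$ and have the form $C\chi$ or $K_eC\chi$. In that case we call the sequent *focused* and $\chi$ its *goal*. We omit the annotation of unfocused formulae, and $\alpha$ stands for either annotation.

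All calculi have the axioms $\Gamma,\varphi\Rightarrow\varphi^\alpha,\Delta$ and $\Gamma,\bot\Rightarrow\Delta$. They have the usual context-sharing multi-conclusion rules $\wedge\mathsf L,\wedge\mathsf R,\vee\mathsf L,\vee\mathsf R,{\to}\mathsf L$, and two rules that put a formula in focus or take it out of focus. They also have the rules
$$
\frac{\Gamma,\varphi\Rightarrow\psi}{\Gamma\Rightarrow\varphi\to\psi,\Delta}\,{\to}\mathsf R
\qquad
\frac{\Gamma,\chi,\{K_eC\chi\}_{e\in\mathsf A}\Rightarrow\Delta}{\Gamma,C\chi\Rightarrow\Delta}\,\mathsf{CL}
\qquad
\frac{\Gamma\Rightarrow\chi,\Delta\quad\{\Gamma\Rightarrow K_eC\chi^\alpha,\Delta\}_{e\in\mathsf A}}{\Gamma\Rightarrow C\chi^\alpha,\Delta}\,\mathsf{CR}.
$$
An instance of $\mathsf{CR}$ is *focused* if $\alpha=\mathsf f$. The *modal rules* for agent $e$ with *body* $\psi$ are
$$
\frac{\Gamma\Rightarrow\psi^\alpha}{\Pi,K_e\Gamma\Rightarrow K_e\psi^\alpha,\Omega}\,\mathsf K_e
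\qquad
\frac{K_e\Gamma\Rightarrow\psi^\alpha}{\Pi,K_e\Gamma\Rightarrow K_e\psi^\alpha,\Omega}\,\mathsf{S4}_e
\qquad
\frac{K_e\Gamma\Rightarrow\psi^\alpha,K_e\Delta}{\Pi,K_e\Gamma\Rightarrow K_e\psi^\alpha,K_e\Delta,\Omega}\,\mathsf{S5}_e.
$$
We also need the following rules, which we do not count as modal:
$$
\frac{\Gamma,\varphi\Rightarrow\Delta}{\Gamma,K_e\varphi\Rightarrow\Delta}\,\mathsf T_e
\qquad
\frac{\Gamma,\varphi\Rightarrow\Delta\quad\Gamma\Rightarrow\varphi,\Delta}{\Gamma\Rightarrow\Delta}\,\mathsf{cut}
\qquad
\frac{\Gamma,\varphi\Rightarrow\psi,\Delta}{\Gamma\Rightarrow\varphi\to\psi,\Delta}\,{\to}\mathsf R^{cl}.
$$

The calculus $\mathrm{cICK}$ adds the rules $\mathsf K_e$ to the common ones, $\mathrm{cICKT}$ adds $\mathsf K_e$ and $\mathsf T_e$, and $\mathrm{cICKS4}$ adds $\mathsf{S4}_e$ and $\mathsf T_e$. The calculus $\mathrm{cICKS5}$ adds $\mathsf{S5}_e$, $\mathsf T_e$, $\mathsf{cut}$, and the instances of ${\to}\mathsf R^{cl}$ in which $\varphi$ begins with some $K_e$. In the last two calculi, $\mathsf K_e$ is derivable by one modal rule and $|\Gamma|$ applications of $\mathsf T_e$.

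For each calculus $\mathrm P$, let $\mathrm P^+$ be its extension by $\mathsf{cut}$, weakening and ${\to}\mathsf R^{cl}$. We prove our lower bounds for $\mathrm P^+$, so they hold even if classical reasoning is allowed.

**Definition 2.1.** A *proof* is a finite tree $\pi$ of sequents built by the rules, in which every leaf is an axiom or a *bud*. A bud comes with a proper ancestor, its *companion*, that carries the same sequent. Every sequent on the path from companion to bud must be focused, and the path must pass through a focused instance of $\mathsf{CR}$.

The *size* of $\pi$ is its number of nodes. Its *weight* is $c(\Phi)$, where $\Phi$ is the set of formulae that occur in the end sequent or as cut formulae. A proof of $\sigma$ is *analytic* if all its formulae lie in $\mathsf{Cl}(\sigma)$, or in $\mathsf{Cl}^\neg(\sigma)$ in the case of S5.

Inspection of the rules shows that every formula in $\pi$ belongs to $\mathsf{Cl}(\Phi)$.

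**Theorem 2.2** (Zenger [15, Sections 5 and 6])**.** *Each of the four calculi proves exactly the sequents valid over its class of frames, and provability is decidable in exponential time. Every provable sequent has an analytic proof in which each branch ends no later than at its first repeated sequent.*

Consequently, a valid sequent of length $n$ has an analytic proof of size $2^{2^{O(n)}}$.

The *graph* of $\pi$ has an edge from each node to each of its children, and a back-edge from each bud to its companion. We write $\pi_v$ for the subtree rooted at $v$.

**Lemma 2.3.** *The following hold for every proof in $\mathrm P^+$.*

1. *The left premise of a focused $\mathsf{CR}$ is unfocused. If the premise of $\mathsf K_e$ or $\mathsf{S4}_e$ is focused, then the body has the form $C\chi$.*
2. *Along an edge between focused nodes, the formula in focus can change in only two ways: from $C\chi$ to some $K_eC\chi$ at a focused $\mathsf{CR}$, or from $K_eC\chi$ to $C\chi$ at a modal rule for $e$ with body $C\chi$.*
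3. *If $v$ is unfocused, then every edge that starts in $\pi_v$ ends in a proper descendant of $v$.*
4. *Every closed walk of positive length consists of focused nodes and passes through a focused $\mathsf{CR}$.*

*Proof.* Items 1 and 2 follow by inspection, since a sequent has at most one formula in focus.

An edge violating 3 would lead from a bud in $\pi_v$ to $v$ or to an ancestor of $v$. Then $v$ would lie between a companion and its bud, and so be focused.

By 3, no unfocused node lies on a closed walk. A closed walk uses some back-edge and must then return from the companion to the bud. A subtree can be entered from outside only by the tree edge into its root. So the walk traverses every edge between companion and bud, which gives 4. ∎

## 3 Pseudo-Models

The usual soundness argument for cyclic proofs follows a false sequent upwards through the proof. We do the same with a valid end sequent, which we make false by misinterpreting $C$.

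**Definition 3.1.** A *pseudo-model* consists of a finite set $W$ of worlds, reflexive relations $R_e$, a valuation, and a set $\mathcal C$ of formulae of the form $C\chi$. Truth $\Vdash$ is defined as in classical modal logic, except that
$$w\Vdash C\chi\quad\text{iff}\quad C\chi\in\mathcal C .$$
A world $w$ is *sound* if $w\Vdash\chi$ for all $C\chi\in\mathcal C$. It *refutes* $\Gamma\Rightarrow\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false.

Fix a proof $\pi$ in $\mathrm P^+$ and a pseudo-model. We require the $R_e$ to be transitive if $\mathrm P=\mathrm{cICKS4}$, and to be equivalence relations if $\mathrm P=\mathrm{cICKS5}$.

A *position* is a pair $(u,w)$ of a node and a sound world that refutes its sequent. A *move* leads from a position $(u,w)$ to a position $(u',w')$, where $(u,u')$ is an edge and one of the following holds:

- $w'=w$, in which case the move is *stationary*;
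- the rule at $u$ is a modal rule for $e$ and $w\mathrel{R_e}w'$.

**Lemma 3.2.** *Let $(u,w)$ be a position.*

1. *The node $u$ is not an axiom. Unless the rule at $u$ is modal, there is a stationary move.*
2. *If the rule is $\mathsf{CR}$ applied to $C\chi$, then $w$ refutes the premise for each agent. If $w\nVdash\chi$, it also refutes the left premise.*
3. *If the rule is a modal rule for $e$ with body $\psi$, call $w'$ a* witness *if $w\mathrel{R_e}w'$ and $w'\nVdash\psi$. A witness exists, and every witness refutes the premise.*

*Proof.* For 2, we have $C\chi\notin\mathcal C$, so by reflexivity each $K_eC\chi$ is false at $w$.

For 1, the case of $\mathsf{CR}$ follows from 2. The case of $\mathsf{CL}$ uses the soundness of $w$, and that of $\mathsf T_e$ uses reflexivity. A bud has the same sequent as its companion. The remaining cases are classical propositional reasoning.

For 3, a witness $w'$ exists since $w\nVdash K_e\psi$. It satisfies $\Gamma$. If $R_e$ is transitive, it satisfies $K_e\Gamma$. If $R_e$ is an equivalence relation, it also falsifies every member of $K_e\Delta$. ∎

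The next lemma limits what a proof can achieve while it keeps a formula in focus.

**Definition 3.3.** Let $Y$ be a set of sound worlds. A *$Y$-trap* is a non-empty set $B$ of positions with worlds in $Y$ such that:

1. all nodes occurring in $B$ are focused;
2. every position in $B$ has a stationary move;
3. every move from $B$ to a position with world in $Y$ ends in $B$.

**Lemma 3.4** (Trap Lemma)**.** *Let $(u,w)$ belong to a $Y$-trap $B$, and let $\chi$ be the goal of $u$. Then $C\chi\notin\mathcal C$. Every world reachable from $w$ by an $R$-path inside $Y$ occurs in $B$ and satisfies $\chi$.*

*Proof.* The formula in focus is false at $w$, so $C\chi\notin\mathcal C$. By Lemma 2.3(2), moves inside $B$ preserve the goal.

Stationary moves can be made forever. By Lemma 2.3(4), they lead from $(u,w)$ to a focused $\mathsf{CR}$. If $w\nVdash\chi$, we could move to its unfocused left premise, which is impossible in a trap. Hence $w\Vdash\chi$.

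Now let $w\mathrel{R_e}w'$ with $w'\in Y$. Move to the premise with $K_eC\chi$ in focus, and continue with stationary moves until the next focused $\mathsf{CR}$. On the way the focus changes to $C\chi$, so we meet a modal rule for $e$ with body $C\chi$. As $C\chi$ is false everywhere, $w'$ is a witness there. Thus $B$ contains a position with world $w'$ and goal $\chi$. Induction on the length of the path finishes the proof. ∎

## 4 A Trade-off between Cuts and Size

Throughout this section $\mathrm P$ is $\mathrm{cICK}$, $\mathrm{cICKT}$ or $\mathrm{cICKS4}$, and $n\ge3$. We fix agents $a$ and $b$. They must be distinct for $\mathrm{cICKS4}$ and may coincide otherwise. We first define the sequents and prove the upper bound. We then build the pseudo-model and count branches.

### 4.1 The Sequents

The sequents describe a binary counter that decreases forever. Counters of this kind are standard in dynamic logic (cf. [6]). What matters here is that the counter is handed only to successors of one colour, and that this colour is not fixed in advance.

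A *colour* is a pair $g\in\mathbb Z_4\times\{0,1\}$. Its *agent* $\mathrm{ag}(g)$ is $a$ if its first coordinate is even and $b$ otherwise. We write $K_g$ for $K_{\mathrm{ag}(g)}$. We use an atom $r_g$ for each of the eight colours. The atoms $p_1,\dots,p_n$ and $q_1,\dots,q_n$ are read as the bits of two numbers $p$ and $q$, with bit $n$ the most significant.

**Definition 4.1.** Let $\lambda_0=\bot$ and $\lambda_i=(p_i\wedge\neg q_i)\vee((p_i\vee\neg q_i)\wedge\lambda_{i-1})$, so that $\lambda_n$ expresses $q<p$. Put
$$
\delta_g=\neg K_g\neg r_g\wedge\bigwedge_{i=1}^n\Big(\big(q_i\wedge K_g(r_g\to p_i)\big)\vee\big(\neg q_i\wedge K_g(r_g\to\neg p_i)\big)\Big),
\qquad
\delta=\lambda_n\wedge\bigvee_g\delta_g .
$$
The sequent $\tau_n$ is $C\delta\Rightarrow\emptyset$. Its length is $O(n)$.

**Lemma 4.2.** *The sequent $\tau_n$ is valid over all frames.*

*Proof.* Suppose $w\models C\delta$. Then $w\models\delta_g$ for some $g$, so $w$ decides every $q_i$ and determines a number $q(w)$. Since $w\not\models K_g\neg r_g$, there are $u$ and $v$ with $w\mathrel{R_{\mathrm{ag}(g)}}u\le v$ and $v\models r_g$. By $\delta_g$, the world $v$ decides every $p_i$, and $p(v)=q(w)$. Moreover $v\models C\delta$, so $q(v)<p(v)=q(w)$. Iterating gives an infinite descending sequence of natural numbers. ∎

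**Proposition 4.3.** *For $1\le k\le2^n$, the sequent $\tau_n$ has a proof in $\mathrm P+\mathsf{cut}$ of size $2^{O(n2^n/k)}$ with at most $k$ cut formulae, each of complexity $O(n)$.*

*Proof.* Let $d=\lceil2^n/k\rceil$ and $k'=\lceil 2^n/d\rceil\le k$. For $1\le i\le k'$, let $\theta_i$ express $q\ge id$. We take $\theta_i$ to be of complexity $O(n)$ and built from the $q$-atoms by $\wedge$ and $\vee$, except that $\theta_{k'}=\bot$. Put $\Gamma_i=\{C\delta,C\theta_1,\dots,C\theta_i\}$.

We first derive $\Gamma_i\Rightarrow\theta_{i+1}$ for $0\le i<k'$, working bottom-up with two operations.

To *expand*, apply $\mathsf{CL}$ to $C\delta$ and, if $i>0$, to $C\theta_i$. Then apply $\wedge\mathsf L$ and $\vee\mathsf L$ exhaustively. This gives $2^{O(n)}$ sequents. Close those whose antecedent contains $\bot$ or complementary literals. Each remaining antecedent comes from some $\delta_g$ and contains literals that specify a value $x\ge id$ of $q$. If it also specifies a value $y$ of $p$, then $x<y$.

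To *descend* from such a sequent, apply ${\to}\mathsf L$ to $\neg K_g\neg r_g$. Then apply $\mathsf K_{\mathrm{ag}(g)}$ with body $\neg r_g$, then ${\to}\mathsf R$, and then ${\to}\mathsf L$ to the $n$ implications with antecedent $r_g$. One sequent remains open. Its antecedent consists of $C\delta$, $C\theta_i$ (if $i>0$), $r_g$, and literals specifying $p=x$.

Now expand $\Gamma_i\Rightarrow\theta_{i+1}$. The cases with $x\ge(i+1)d$ are closed by $\wedge\mathsf R$ and $\vee\mathsf R$. In the other cases, descend and expand alternately. The value $x$ decreases each time and remains at least $id$. So every branch closes after at most $d+1$ expansions, and the derivation has size $2^{O(nd)}$.

Next we prove $\Gamma_i\Rightarrow C\theta_{i+1}$. Put the succedent in focus and apply $\mathsf{CR}$. The left premise has just been derived. In the premise for agent $e$, apply $\mathsf{CL}$ to each member of $\Gamma_i$ and then $\mathsf K_e$. This returns to $\Gamma_i\Rightarrow C\theta_{i+1}^{\mathsf f}$, which we take as a bud.

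Finally, cuts on $C\theta_1,\dots,C\theta_{k'}$ reduce $\tau_n$ to these sequents and to $\Gamma_{k'}\Rightarrow\emptyset$. The last is closed by applying $\mathsf{CL}$ to $C\bot$. Since $k'\le 2^n$, the total size is $2^{O(nd)}$. ∎

### 4.2 The Frame

Let $M=2^n-1$. The worlds are the binary words $s=s_js_{j-1}\cdots s_1$ with $1\le j\le M$. Note that letters are indexed from the right. The *level* of $s$ is its length $|s|=j$, and its colour is $\mathrm{col}(s)=(j\bmod4,\,s_j)$. At $s$ we let $p=|s|$ and $q=|s|-1$, and $r_g$ is true exactly when $g=\mathrm{col}(s)$.

For $|s|\ge2$, let $s^-$ be $s$ without its first letter. The *next colour* of $s$ is $\mathrm{nx}(s)=\mathrm{col}(s^-)$, and its *active agent* is $\mathrm{ag}(\mathrm{nx}(s))$. A *decoy* of $s$ is a word $z$ such that
$$|z|>|s|,\qquad \mathrm{ag}(\mathrm{col}(z))=\mathrm{ag}(\mathrm{nx}(s)),\qquad\mathrm{col}(z)\ne\mathrm{nx}(s).$$
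If $e$ is the active agent of $s$, then $R_e(s)$ consists of $s$, $s^-$ and the decoys of $s$. In all other cases $R_e(s)=\{s\}$.

**Lemma 4.4.** *The following hold for every choice of $\mathcal C$.*

1. *Each $R_e$ is reflexive. If $a\ne b$, each $R_e$ is transitive.*
2. *The formula $\delta$ is true at every world of level at least $2$.*
3. *Every $s$ with $2\le|s|\le M-2$ has a decoy. For $2\le h\le M-2$, the worlds of level greater than $h$ induce a strongly connected subgraph of $R$.*
4. *Suppose the knowledge modalities outside the scope of $C$ are nested at most $d$ deep in $\varphi$. Then words of the same length that agree on their first $d+1$ letters agree on $\varphi$.*

*Proof.* For 1, reflexivity is clear. Let $a\neq b$ and $z\in R_e(s)\setminus\{s\}$. Then $\mathrm{ag}(\mathrm{col}(z))=e$, so $e$ is not active at $z$ and $R_e(z)=\{z\}$.

For 2, let $g=\mathrm{nx}(s)$. The only world of colour $g$ in $R_{\mathrm{ag}(g)}(s)$ is $s^-$, and there $p=|s|-1$. So $\delta_g$ holds at $s$, as does $\lambda_n$.

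For 3, one of the levels $M-1$ and $M$ has the parity of $|s^-|$. Any word of that level whose first letter differs from that of $s^-$ is a decoy of $s$. Next, every word of level $M$ has a successor of level $M-1$. Every word of level $M-1$ has all words of level $M$ as decoys, because $M\not\equiv M-2\pmod4$. Finally, every word is obtained from one of level $M$ by deleting first letters. Combining these steps connects any two worlds of level greater than $h$ through such worlds.

Item 4 follows by induction on $\varphi$. Atoms depend only on the length and the first letter, and formulae $C\chi$ are constant. If $d\ge1$ and $s,t$ agree on their first $d+1$ letters, then they have the same active agent and the same decoys. Moreover $s^-$ and $t^-$ agree on their first $d$ letters. ∎

### 4.3 Choosing the Truth Values

The formula $\delta$ fails at level $1$, so we let $C$ ignore the low levels. For $2\le j\le M$, define a classical truth relation $\Vdash_j$ on the frame by the following clause: $C\chi$ is true, at all worlds simultaneously, iff $s\Vdash_j\chi$ for all $s$ with $|s|\ge j$.

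We need a long interval of cutoffs $j$ on which these truth values do not change. Nested occurrences of $C$ prevent them from being monotone in $j$, and the obvious bound on the number of changes is exponential in the nesting depth. The next lemma gives a quadratic bound. It is analogous to Gottlob's theorem [7] that a tree of dependent NP queries can be evaluated with logarithmically many queries.

**Lemma 4.5.** *Let $\varphi$ contain $k$ occurrences of $C$. Let $D(\varphi)$ be the set of $j\in[2,M-1]$ such that some subformula $C\chi$ of $\varphi$ has different values under $\Vdash_j$ and $\Vdash_{j+1}$. Then $|D(\varphi)|\le2k^2$.*

*Proof.* We argue by induction on $\varphi$. If $\varphi$ does not begin with $C$, then $D(\varphi)$ is the union of the sets for its immediate subformulae, and the claim follows.

Let $\varphi=C\chi$. If $\chi$ contains no $C$, then the value of $\varphi$ is monotone in $j$ and $|D(\varphi)|\le1$. Otherwise let $\varphi_1,\dots,\varphi_r$ be the outermost occurrences of $C$-formulae in $\chi$. Say they contain $k_1\ge\dots\ge k_r$ occurrences of $C$, so that $k=1+\sum_ik_i$.

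The set $D'=\bigcup_{i\ge2}D(\varphi_i)$ cuts $[2,M]$ into $|D'|+1$ intervals on which $\varphi_2,\dots,\varphi_r$ are constant. On one such interval, the set of worlds satisfying $\chi$ depends only on the value $\beta\in\{0,1\}$ of $\varphi_1$. Hence the value of $C\chi$ at $j$ is $f_\beta(j)$, for two monotone Boolean functions $f_0$ and $f_1$. Inside the interval it can change only where $\varphi_1$ changes, or at the single jump of $f_0$ or of $f_1$. Therefore
$$
|D(\varphi)|\le|D(\varphi_1)|+|D'|+2(|D'|+1)\le2\Big(k_1^2+3\sum_{i\ge2}k_i^2+1\Big)\le2k^2 .
$$
The last step uses $k_i^2\le k_1k_i$. ∎

From now on fix a proof $\pi$ of $\tau_n$ in $\mathrm P^+$. Let $\Phi$ be as in Definition 2.1, let $m=c(\Phi)\ge5$ be the weight, and put $\Sigma=\mathsf{Cl}(\Phi)$. We assume that
$$\frac{2^n}{17m^3}>m+5,$$
since otherwise the bound we are proving is trivial.

Every body of a modal rule in $\pi$ either follows an occurrence of some $K_e$ in $\Phi$ or begins with an occurrence of $C$ in $\Phi$. So there are at most $m$ bodies. Also, Lemma 4.4(4) applies with $d=m$ to every formula of $\Sigma$.

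**Lemma 4.6.** *There are a set $\mathcal C\subseteq\Sigma$ containing $C\delta$, and levels $2\le l<h\le M-2$ with $h-l\ge2^n/(17m^3)-4$, such that the following hold in the resulting pseudo-model. Here a world is called* high *if its level exceeds $h$.*

1. *Every world of level at least $l$ is sound.*
2. *If $C\chi\in\Sigma\setminus\mathcal C$, then $\chi$ is false at some high world.*
3. *If a body is false at a world of level at least $l$, then it is false at a high world of the same colour.*

*Proof.* By Lemma 4.5, the set $\bigcup_{\varphi\in\Phi}D(\varphi)$ has at most $2m^2$ elements. So there is an interval $J=[j_0,j_1]\subseteq[2,M]$ with
$$|J|\ge\frac{2^n-2}{2m^2+1}$$
on which all $C$-formulae of $\Sigma$ are constant. Let $\mathcal C$ consist of the true ones. Then $\Vdash$ agrees on $\Sigma$ with $\Vdash_j$ for each $j\in J$, and $C\delta\in\mathcal C$ by Lemma 4.4(2).

For each body $\psi$ and colour $g$, mark the greatest level at which $\psi$ is false at a world of colour $g$, if there is one. At most $8m$ levels are marked. Let $[l,h]$ be a longest interval of unmarked levels in $[j_0,j_1-2]$. Then
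$$h-l+1\ge\frac{|J|-2-8m}{8m+1}\ge\frac{|J|}{8m+1}-2 .$$
Since $(2m^2+1)(8m+1)\le17m^3$ for $m\ge5$, the bound on $h-l$ follows.

Item 1 holds by agreement with $\Vdash_{j_0}$, and item 2 by agreement with $\Vdash_{j_1}$. For item 3, the level marked for that body and colour is at least $l$ and lies outside $[l,h]$. ∎

### 4.4 The Lower Bound

We work in the pseudo-model of Lemma 4.6. The root of $\pi$ is unfocused and refuted by every world. Hence we can choose a node $v$ such that:

- $v$ is unfocused and refuted by a world of level at least $h$;
- no proper descendant of $v$ has both properties.

We will count nodes in $\pi_v$.

**Lemma 4.7.** *No node of $\pi_v$ is refuted by a high world.*

*Proof.* Let $(u,w)$ be a position with $u$ in $\pi_v$ and $w$ high. We first show that it has a stationary move. By Lemma 3.2 we may assume that the rule at $u$ is modal. Any witness has level at least $|w|-1\ge h$ and refutes the premise. By the choice of $v$, the premise is focused. So the body is a formula $C\chi$. It is false at the witness, hence everywhere, and $w$ itself is a witness.

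Suppose that such a position exists. Let $Y$ be the set of high worlds, and let $B$ be the set of positions $(u,w)$ with $w\in Y$ and $u$ a proper descendant of $v$. By the previous paragraph and Lemma 2.3(3), $B$ is non-empty and satisfies conditions 2 and 3 of Definition 3.3. Its nodes are focused by the choice of $v$. Thus $B$ is a $Y$-trap.

By the Trap Lemma and Lemma 4.4(3), there is $C\chi\in\Sigma\setminus\mathcal C$ such that $\chi$ holds throughout $Y$. This contradicts Lemma 4.6(2). ∎

**Lemma 4.8.** *Let $(u,w)$ be a position with $u$ in $\pi_v$ and $l<|w|\le h$. Suppose the rule at $u$ is a modal rule for the active agent $e$ of $w$, with body $\psi$. Then $\psi$ is true at every world $z$ with*
$$|z|\ge l,\qquad\mathrm{ag}(\mathrm{col}(z))=e,\qquad\mathrm{col}(z)\ne\mathrm{nx}(w).$$
*In particular, no decoy of $w$ is a witness, and $\psi$ is not of the form $C\chi$.*

*Proof.* Suppose $\psi$ is false at such a $z$. By Lemma 4.6(3) we may take $z$ to be high. Then $z$ is a decoy of $w$ and a witness. So it refutes the premise, contrary to Lemma 4.7.

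A body $C\chi$ would be false everywhere, while $w$ has a decoy by Lemma 4.4(3). ∎

**Theorem 4.9** (Trade-off)**.** *Let $\mathrm P$ be $\mathrm{cICK}$ or $\mathrm{cICKT}$, or let $\mathrm P$ be $\mathrm{cICKS4}$ and $a\neq b$. Every proof of $\tau_n$ in $\mathrm P^+$ of weight $m$ has size at least*
$$2^{\,2^n/(17m^3)-m-5}.$$

*Proof.* By Lemma 4.7, the node $v$ is refuted by a word $s$ of length exactly $h$. Let $T$ be the set of words of length $h$ that agree with $s$ outside the indices $l+1,\dots,h-m-1$. They share their first $m+1$ letters with $s$, so they all refute $v$ by Lemma 4.4(4). Moreover
$$\log_2|T|=h-l-m-1\ge\frac{2^n}{17m^3}-m-5 .$$
It therefore suffices to map $T$ injectively into the nodes of $\pi$.

For $t\in T$, define a *play* that starts at $(v,t)$ and follows tree edges. At a position $(u,w)$ it proceeds as follows.

- At a focused $\mathsf{CR}$, it makes the stationary move to the premise for the active agent of $w$.
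- At any other non-modal rule, it makes some stationary move.
- At a modal rule, it keeps $w$ if $w$ is a witness. Otherwise it *descends* to $w^-$.

If $w$ is not a witness, then the agent of the rule is active at $w$, and $w^-$ is a witness by Lemma 4.8. So these are legal moves. The play stops when the world has level $l$ or the node is a leaf.

*Claim 1. Every play reaches level $l$.*

Otherwise it stops at a bud, at a level greater than $l$. By Lemma 2.3(3) the companion lies in $\pi_v$, so the play has traversed the path from companion to bud. Every modal rule on this path has a focused premise. Its body is thus a formula $C\chi$, which is false everywhere. So the world $w$ is constant along the path.

The path contains a focused $\mathsf{CR}$. There the focus changes to $K_eC\chi$, where $e$ is the active agent of $w$. The same formula is in focus at both ends of the path, so somewhere on the path the focus also changes away from $K_eC\chi$. By Lemma 2.3(2), this happens at a modal rule for $e$ with body $C\chi$. That contradicts Lemma 4.8.

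*Claim 2. The plays of distinct words $t,t'\in T$ stop at distinct nodes.*

Suppose they stop at the same node. Then they traverse the same path, and both descend to level $l$ in its last step. At an earlier node, say that they are *blocked* if their current worlds $w,w'$ have the same active agent but different next colours.

If they are blocked, neither can descend. For if $w$ descends, the rule belongs to the common active agent and its body is false at $w^-$. This contradicts Lemma 4.8 applied to $w'$ and $z=w^-$. The case of $w'$ is symmetric. So blocked plays remain blocked and never reach level $l$. Hence the two plays are never blocked.

Worlds whose levels differ by exactly $2$ have the same active agent, and their next colours differ in the first coordinate. The difference between the two levels starts at $0$ and changes by at most $1$ in each step. It is therefore always at most $1$.

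Choose an index $i$ with $t_i\ne t'_i$, so that $l<i<h$. Consider the first step in which one of the plays, say that of $t$, descends to level $i$. Just before this step, the other play is at level $i+1$ or $i+2$.

- If it is at level $i+1$, the next colours are $(i\bmod4,t_i)$ and $(i\bmod4,t'_i)$. So the plays are blocked.
- If it is at level $i+2$, it must descend in the same step, to keep the difference at most $1$. Then the agent of the rule is active at both worlds. Their next colours differ in the first coordinate, so again the plays are blocked.

This contradiction proves Claim 2 and the theorem. ∎

**Corollary 4.10.** *Let $\mathrm P$ be as in Theorem 4.9.*

1. *For large $n$, every proof of $\tau_n$ in $\mathrm P^+$ has weight greater than $2^{n/5}$ or size at least $2^{2^{n/3}}$. On the other hand, $\tau_n$ has a proof in $\mathrm P+\mathsf{cut}$ of size $2^{O(n)}$.*
2. *Let $\Sigma_n$ be any finite sets of formulae with $c(\Sigma_n)=2^{o(n)}$. Every proof of $\tau_n$ in $\mathrm P^+$ that uses only formulae of $\Sigma_n$ has size at least $2^{2^{(1-o(1))n}}$.*

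*Proof.* For 1, apply Theorem 4.9, and Proposition 4.3 with $k=2^n$. For 2, the weight is at most $c(\Sigma_n)$. ∎

Item 2 covers analytic proofs, since $c(\mathsf{Cl}(\tau_n))=O(n^2)$. Proposition 4.3 also shows that weight cannot be replaced by the length of the longest cut formula in this lower bound.

## 5 The Case of S5

The frame of Section 4 is not symmetric. Making it so would let a decoy see worlds far below it, and the descent could be skipped. For S5 we give a different argument, which is limited to analytic proofs. Here the obstacle is an invariant that the closure cannot express.

Assume $|\mathsf A|\ge2$ and fix $a\in\mathsf A$. We use atoms $p_i,p_i',q_i,q_i'$ for $1\le i\le n$. Agent $a$ *owns* all $p_i$ and $p_i'$. Every other agent owns all $q_i$ and $q_i'$. Let $\gamma$ be the conjunction of the formulae
$$
\kappa_{e,r}=(r\wedge K_er)\vee(\neg r\wedge K_e\neg r)\quad(e\text{ owns }r),
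\qquad
\varepsilon_i=(p_i\leftrightarrow q_i)\leftrightarrow(p_i'\leftrightarrow q_i')\quad(1\le i\le n).
$$
Let $\xi=\bigwedge_ip_i\to\bigwedge_ip_i'$, and let $\sigma_n$ be the sequent
$$p_1,\dots,p_n,\ p_1',\dots,p_n',\ C\gamma\Rightarrow C\xi .$$
Its length is $O(n)$. It is valid because every atom continues to agree with its primed copy.

**Proposition 5.1.** *The sequent $\sigma_n$ has a $\mathrm{cICKS5}$-proof of size $O(n)$.*

*Proof.* Let $\iota_e$ be the conjunction of the formulae $r\leftrightarrow r'$ over the unprimed atoms $r$ owned by $e$. Let $S_e$ be the sequent $\iota_e,C\gamma\Rightarrow C\xi^{\mathsf f}$. There are only two distinct sequents $S_e$.

The following $C$-free entailments are valid:

1. $p_i$ and $p_i'$ entail $p_i\leftrightarrow p_i'$.
2. Given $\varepsilon_i$ and the $\kappa$-formulae for the atoms of index $i$, each of $p_i\leftrightarrow p_i'$ and $q_i\leftrightarrow q_i'$ entails the other.
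3. $\kappa_{e,r}$, $\kappa_{e,r'}$ and $r\leftrightarrow r'$ entail $K_e(r\leftrightarrow r')$.

Up to renaming atoms there are boundedly many of them. By Theorem 2.2 they have analytic proofs of bounded size. These contain no focus and hence no buds, so side formulae can be added without increasing their size.

Start from some $S_e$, or from $\sigma_n$ with $C\xi$ put in focus. Decompose the antecedent by $\mathsf{CL}$ and $\wedge\mathsf L$. Use cuts with 1 and 2 to add all formulae $r\leftrightarrow r'$, and apply $\mathsf{CR}$. The left premise has a propositional proof of size $O(n)$.

In the premise for an agent $e'$, use cuts with 3 to add $K_{e'}(r\leftrightarrow r')$ for all unprimed $r$ owned by $e'$. Then cut on $K_{e'}\iota_{e'}$, which follows by $\mathsf K_{e'}$ and $\wedge\mathsf R$. Now $\mathsf K_{e'}$ leads to $S_{e'}$.

This round has size $O(n)$. The paths to its open leaves stay focused and pass through a focused $\mathsf{CR}$. After at most three rounds, every open branch has repeated one of the sequents $S_e$ and ends in a bud. ∎

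For the lower bound, fix an analytic proof $\pi$ of $\sigma_n$ in $\mathrm{cICKS5}^+$. Let $Q=\{0,1\}^n$ and $N=2^n$. We use the following pseudo-model.

- The worlds are the triples $(x,y,d)\in Q^3$.
- At $(x,y,d)$, the vectors $p,q,p',q'$ have the values $x,\ y,\ x\oplus d,\ y\oplus d$.
- The relation $R_a$ links worlds with the same $x$ and $d$. For $e\neq a$, $R_e$ links worlds with the same $y$ and $d$.
- $\mathcal C=\{C\gamma\}$.

The formula $\gamma$ holds everywhere, so all worlds are sound. If $K_e\psi\in\mathsf{Cl}^\neg(\sigma_n)$, then $\psi$ is $C\gamma$, $C\xi$ or a literal on an atom owned by $e$. Such a $\psi$ is constant on $R_e$-classes. Hence every position has a stationary move.

For a set $Y$ of worlds, consider the graph of moves between positions with worlds in $Y$. Call a strongly connected component of this graph a *$Y$-sink* if no edge of the graph leaves it.

**Lemma 5.2.** *From every position $(u,w)$ with $w\in Y$, some $Y$-sink $B$ is reachable inside $Y$. The nodes of any such $B$ induce a strongly connected subgraph of the graph of $\pi$, with at least two nodes. Every world connected to $w$ inside $Y$ occurs in $B$ and satisfies $\xi$.*

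*Proof.* A sink is reachable because the graph of positions is finite. Since stationary moves exist, every position of $B$ lies on a closed walk inside $B$. Such walks project to closed walks in the graph of $\pi$, which has no loops. This gives the second statement.

By Lemma 2.3(4), $B$ is a $Y$-trap. Its goal is $\xi$, because $C\xi$ is the only false $C$-formula in the closure. Its worlds are connected to $w$ inside $Y$, and $R$ is symmetric. The Trap Lemma now gives the last statement. ∎

The next proof is the fooling set argument for equality from communication complexity [11].

**Lemma 5.3.** *Every node of $\pi$ is refuted by at most $N$ worlds.*

*Proof.* No node is refuted by a world $(x,y,d)$ with $d\ne0$. Indeed, this world is connected to $(1^n,y,d)$, where $\xi$ is false, so Lemma 5.2 would be violated.

It now suffices to show that no node is refuted by two distinct worlds $w_0=(x,y,0)$ and $w_1=(x',y',0)$ with $x\oplus y=x'\oplus y'$. Suppose otherwise. Then $x\ne x'$, and we may assume $x\ne1^n$. The world $w^*=(x,y,x\oplus x')$ agrees with $w_0$ on the unprimed atoms and with $w_1$ on the primed atoms.

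Every formula of $\mathsf{Cl}^\neg(\sigma_n)$ is of one of the following kinds.

- It is constant on the pseudo-model. This covers $\bot$, the formulae containing $C$, the conjunctions of conjuncts of $\gamma$, and the two implications that make up each $\varepsilon_i$.
- Its value depends only on the unprimed atoms, or only on the primed atoms. Here we use that $K_er$ and $K_e\neg r$ have the values of $r$ and $\neg r$ when $e$ owns $r$.
- It is $\xi$, which is true at both $w_0$ and $w^*$.

So each formula has at $w^*$ its value at $w_0$ or its value at $w_1$. Hence $w^*$ refutes the node as well, although $x\oplus x'\ne0$. ∎

We finish by repeatedly halving the tree. This follows the way connectivity is used to bound the size of regular expressions, due to Ehrenfeucht and Zeiger [5] and to Gruber and Holzer [8].

**Theorem 5.4.** *Let $|\mathsf A|\ge2$. The sequent $\sigma_n$ has a $\mathrm{cICKS5}$-proof of size $O(n)$, but every analytic proof of $\sigma_n$ in $\mathrm{cICKS5}^+$ has size at least $2^{2^{n-1}}$.*

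*Proof.* The first part is Proposition 5.1. For the second, view the worlds $(x,y,0)$ as the cells of an $N\times N$ grid, whose rows are $R_a$-classes. For a set $Y$ of cells, call a row *rich* if more than half of it lies in $Y$. The *core* of $Y$ is the set of its cells in rich rows.

The core is monotone in $Y$, and it is non-empty if $|Y|>N^2/2$. It is connected, since any two rich rows have cells of $Y$ in a common column.

For $0\le k<N/2$, we construct a set $Y_k$ of at least $N^2-kN$ cells, and a $Y_k$-sink $B_k$ in which every world of the core of $Y_k$ occurs. Let $U_k$ be the set of nodes of $B_k$. We will ensure that $|U_{k+1}|\le|U_k|/2$.

Let $Y_0$ be the whole grid. The root is refuted by the worlds $(1^n,y,0)$, so Lemma 5.2 provides $B_0$.

Suppose $B_k$ is given and $k+1<N/2$. Choose a node $u$ such that each component of the tree $\pi$ with $u$ removed contains at most half of $U_k$. Such a centroid exists in every finite tree. Obtain $Y_{k+1}$ from $Y_k$ by removing the worlds that refute $u$. By Lemma 5.3, $|Y_{k+1}|\ge N^2-(k+1)N>N^2/2$.

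Take a world in the core of $Y_{k+1}$. It lies in the core of $Y_k$ and so occurs in a position of $B_k$. From that position, Lemma 5.2 gives a $Y_{k+1}$-sink $B_{k+1}\subseteq B_k$ in which the whole core of $Y_{k+1}$ occurs.

The set $U_{k+1}\subseteq U_k$ is strongly connected and avoids $u$. The subtree at a child of $u$ can be entered only from $u$. So $U_{k+1}$ lies either inside one such subtree or entirely outside $\pi_u$. In both cases $|U_{k+1}|\le|U_k|/2$.

Since $|U_{N/2-1}|\ge2$, we conclude that $|U_0|\ge2^{N/2}$. ∎

## 6 Conclusion

With at least two agents, the bound $2^{2^{O(n)}}$ on the size of analytic proofs is optimal for all four calculi of [15], up to the constant in the top exponent. For $\mathrm{cICK}$ and $\mathrm{cICKT}$ one agent suffices. A winning strategy in the proof-search game, which has exponential size, can therefore be exponentially more succinct than every analytic proof. Outside S5 we showed more: in the same cases, the doubly exponential lower bound survives arbitrary cut formulae as long as their total complexity is subexponential.

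Three questions remain. We do not know whether $\mathrm{cICKS5}$ exhibits a trade-off like Theorem 4.9 for non-analytic cuts. Our bounds on the logarithm of the size of proofs of $\tau_n$ decrease like $m^{-3}$ and $m^{-1}$ in the weight, and the true dependence is open. Finally, Lemma 4.5 counts occurrences of $C$. It would be interesting to know whether some family of sequents remains hard when cut formulae are measured by their number of distinct subformulae.
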